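# The Sample Complexity of Predicting Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to predict choice from menus of $m$ alternatives when preferences are drawn from a class of VC dimension $d$. We determine the worst-case sample complexity of regret under the quadratic scoring rule, up to absolute constants in all parameters, and show that empirical risk minimisation attains it. When the model is correctly specified, the same lower bound holds with $d-1$ in place of $d$. Menu size costs at most a logarithmic factor, and this cost is unavoidable even for linear preferences.

**Keywords:** Stochastic Choice; VC dimension; Minimax Rates

**2010 Mathematics Subject Classification:** 62G05; 62C20

## 1 Introduction

A stochastic preference model explains demand by a distribution of preferences in a population. Each consumer faces a menu of $m$ alternatives and picks the one she likes best. An analyst observes $n$ menus and choices and wants to predict market shares at future menus. Since a retailer may offer thousands of products, it matters how the required amount of data grows with $m$.

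The main result of *Prediction and Stochastic Choice* (Basu [PSC], Proposition 4.1) is that such a model is predictable when the preference class has finite VC dimension $d$. It bounds the relevant Rademacher complexity by $O(\sqrt{m\log m\cdot d\log d/n})$. At a fixed confidence level, $O(m\log m\cdot d\log d/\varepsilon^2)$ observations therefore give mean squared error $\varepsilon$.

We show that the right quantity, at confidence $1-\delta$, is
$$
\Psi_d=\frac{d}{\varepsilon^2}\log\Big(1+(m^d\varepsilon)^{1/(d+1)}\Big)+\frac{\log(1/\delta)}{\varepsilon}.\tag{1.1}
$$
The estimator of [PSC] has regret at most $\varepsilon$ after $O(\Psi_d)$ observations, whether or not the model is correct. Conversely, every method with values in the model needs $\Omega(\Psi_d)$ observations in the worst case. The constants are absolute.

The first term of (1.1) is always $O(d\log m/\varepsilon^2)$, which removes a factor $m\log d$ from the earlier bound. It is also at most $d\,m^{d/(d+1)}\varepsilon^{-(2d+1)/(d+1)}$, so the error falls polynomially faster than $n^{-1/2}$.

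For correctly specified models and $d\ge2$, we prove a lower bound $\Omega(\Psi_{d-1})$ for all estimators. It matches the upper bound if $\varepsilon\ge m^{-(d-1)/2}$ or $\log(m/\varepsilon)\le d^2$. Elsewhere we leave a gap of order at most $(m/\varepsilon)^{1/(d(d+1))}$. Two familiar correctly specified models complete the picture: spatial voting needs the exponent $(2d+1)/(d+1)$, and random coefficients need the factor $\log m$.

Large menus create two difficulties. For the upper bound, the loss involves all $m$ choice probabilities. We split it into a linear part, which needs only one coordinate at a time, and a quadratic part, which needs only a one-sided estimate. For the lower bound, the identity of a chosen product can be very informative, so a large menu might help the analyst. We construct populations in which it reveals nothing beyond the fact that a purchase was made.

**Related Literature** For $m=2$ the problem is least squares over the convex hull of a VC class. There the exponent $(d+1)/(2d+1)$ in $n$ is classical, with constants depending on $d$ (Ball and Pajor [1990], van der Vaart and Wellner [1996], Bousquet et al. [2002], Mendelson [2002]). Siegel and Xu [2021] give matching entropy lower bounds for halfspaces, and our spatial voting bound is a statistical version of that fact. For scalar regression over the convex hull of a finite dictionary, the optimal rate is due to Tsybakov [2003], and Lecué [2013] shows that empirical risk minimisation attains it.

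For many outputs, Lei et al. [2019] and Reeve and Kabán [2020] obtain polylogarithmic dependence on the number of outputs. When the optimal risk is bounded away from zero, their bounds are of order $n^{-1/2}$ with further logarithms. For neural random utility models, Aouad and Désir [2022] obtain a bound of order $m^{3/2}n^{-1/2}$. Our contribution is the joint rate (1.1) and the lower bounds that depend on menu size.

Several tools are borrowed. Lemma 3.2 combines Maurey's sampling method, as used by Lecué [2013], with the offset process of Liang et al. [2015]. It treats the span of a coarse net separately, as Bousquet et al. [2002] do. Lemma 3.3 adapts the margin argument of Schapire et al. [1998], allowing exceptional coordinates at several scales as in Haviv and Regev [2016]. The lower bounds use restricted invertibility (Bourgain and Tzafriri [1987], Spielman and Srivastava [2012]). The idea of hiding information in random affine functions comes from secret sharing (Shamir [1979]).

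Section 2 sets up the problem and Section 3 gives the complexity estimates. Section 4 proves the upper and lower bounds. The longer auxiliary proofs are in the appendix.

## 2 Model

Let $Y$ be a compact set of alternatives in a Euclidean space, and let $A=\{0,\dots,m-1\}$ with $m\ge2$. The set of menus $X\subset Y^A$ is Borel, and each menu has distinct entries. Let $\mathcal P$ be a class of complete, transitive and continuous preferences on $Y$. Its VC dimension $VC(\mathcal P)$ is that of $\mathcal P$ as a family of subsets of $Y\times Y$.

Write $\varphi^{\succsim}_a(x)=1$ if $x_a\succ x_b$ for all $b\ne a$, and $\varphi^{\succsim}_a(x)=0$ otherwise. A probability measure $\mu$ on $\mathcal P$ is *regular* if at each menu the best alternative is $\mu$-almost surely unique. It then defines the stochastic choice function
$$
\sigma^\mu(x)=\int\varphi^{\succsim}(x)\,d\mu(\succsim)\in\Delta(A).
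$$
The model $\Sigma_{\mathcal P}$ is the set of these functions. It is convex, and we assume it is nonempty.

As in [PSC, Section 6.1], $\mathcal P$ carries the closed convergence topology, and $\Sigma_{\mathcal P}$ has a countable subset whose pointwise sequential limits exhaust it. The suprema below are therefore measurable.

Throughout, $d\ge 1$ is an integer and $|\cdot|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Data Generating Process

The observations $(x_i,a_i)_{i\le n}$ are independent draws from a distribution $Q$ on $X\times A$ with marginal $\pi$ on $X$. We write $Q_n$ for the empirical measure and $\|f\|^2=\int|f|^2d\pi$. The model is *correctly specified* if the law of $a$ given $x$ is $\sigma^\circ(x)$ for some $\sigma^\circ\in\Sigma_{\mathcal P}$.

### 2.2 Prediction

Let $V_\sigma(x,a)=|\sigma(x)-e_a|^2$, which is one minus the quadratic (Brier) score. The *regret* of $\sigma$ is
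$$
\operatorname{Reg}(\sigma)=QV_\sigma-\inf_{\sigma'\in\Sigma_{\mathcal P}}QV_{\sigma'}.
$$
Under correct specification it equals $\|\sigma-\sigma^\circ\|^2$, the error criterion of [PSC]. As in that paper, a *prediction method* maps data sets measurably into $\Sigma_{\mathcal P}$.

**Definition 2.1.** The sample complexity of a model is the least sample size from which on some prediction method has regret at most $\varepsilon$ with probability at least $1-\delta$, for every correctly specified $Q$. Let $N_d(m,\varepsilon,\delta)$ be its supremum over all $(Y,X,\mathcal P)$ with $VC(\mathcal P)\le d$. Define $N^{\rm all}_d(m,\varepsilon,\delta)$ in the same way, with the guarantee required for every $Q$.

Clearly $N_d\le N_d^{\rm all}$.

## 3 Consistent prediction methods

### 3.1 Empirical Risk Minimization

We use the almost-ERM rule of [PSC], which selects $\hat\sigma\in\Sigma_{\mathcal P}$ with
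$$
Q_nV_{\hat\sigma}\le\inf_{\sigma\in\Sigma_{\mathcal P}}Q_nV_\sigma+1/n.
$$

Let $\sigma^*$ be the $L^2(\pi)$ projection of $x\mapsto E[e_a\mid x]$ onto the closure of $\Sigma_{\mathcal P}$. It is the almost everywhere limit of a sequence in $\Sigma_{\mathcal P}$, so we may take its values in $\Delta(A)$. For $f=\sigma-\sigma^*$, put
$$
L_f(x,a)=2\langle\sigma^*(x)-e_a,f(x)\rangle .
$$
Then $V_\sigma-V_{\sigma^*}=|f|^2+L_f$. Together with the projection inequality, this gives
$$
\operatorname{Reg}(\sigma)=Q|f|^2+QL_f,\qquad QL_f\ge0.\tag{3.1}
$$
Comparing $\hat\sigma$ with the sequence that converges to $\sigma^*$ shows that $\hat f=\hat\sigma-\sigma^*$ almost surely satisfies
$$
Q_n|\hat f|^2+Q_nL_{\hat f}\le1/n.\tag{3.2}
$$

### 3.2 Dimension and Sample Complexity

In this subsection $VC(\mathcal P)\le d$, and the points $(x_i,a_i)_{i\le n}$ are fixed. For $0<\varepsilon\le1$ set
$$
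s=(m^d\varepsilon)^{1/(d+1)},\qquad H(\varepsilon)=\frac d\varepsilon\log(1+s).
$$
Since $s=m(\varepsilon/m)^{1/(d+1)}$, we have
$$
\sqrt{m\varepsilon}\le s\le m,\qquad \Big(\frac ms\Big)^d=\frac s\varepsilon,\qquad H(\varepsilon)\ge\frac{d\log m}{2\sqrt\varepsilon}.\tag{3.3}
$$
The last inequality uses $\log(1+\sqrt{m\varepsilon})\ge\sqrt\varepsilon\log(1+\sqrt m)$.

**Lemma 3.1.** *Let $0<r\le1$.*

*(a) The set $G=\{(\varphi^{\succsim}_{a_i}(x_i))_{i\le n}:\ \succsim\in\mathcal P\}$ has a subset of size at most $(30m/r)^d$ that covers it with Hamming radius $rn$.*

*(b) There is a subclass of $\mathcal P$ of size at most $(30m^2/r)^d$ such that each $\succsim\in\mathcal P$ has a member $\succsim'$ of the subclass with $\varphi^{\succsim}(x_i)=\varphi^{\succsim'}(x_i)$ for all but at most $rn$ indices.*

*Proof.* Haussler [1995] shows that, under any probability measure, a $\rho$-separated subfamily of a class of VC dimension at most $d$ has at most $e(d+1)(2e/\rho)^d\le(30/\rho)^d$ members. Here distance is the measure of the symmetric difference. A maximal separated subfamily is a cover.

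By completeness, $x_a\succ x_b$ holds exactly when $x_b\succsim x_a$ fails. For (a), apply the bound with $\rho=r/m$ to the uniform measure on the list of fewer than $nm$ pairs $(x_{i,b},x_{i,a_i})$, $b\neq a_i$. For (b), use $\rho=r/m^2$ and all ordered pairs within each menu. In both cases at most $rn$ entries of the list are mismatched, and each entry affects one index. ∎

The next two lemmas control the linear and the quadratic parts of the loss. Their proofs are in Section 6.2.

**Lemma 3.2.** *Let $v\in[0,1]^n$ and $0<\gamma\le1$, and let $\xi$ be uniform on $\{-1,1\}^n$. Put $F=\{(\sigma_{a_i}(x_i)-v_i)_{i\le n}:\sigma\in\Sigma_{\mathcal P}\}$ and*
$$
Z=\sup_{f\in F}\big(\langle\xi,f\rangle-\gamma|f|^2\big).
$$
*Then $\log Ee^{\gamma Z/2}\le C(n\varepsilon+H(\varepsilon))$.*

**Lemma 3.3.** *Let $v_1,\dots,v_n\in\Delta(A)$, and let $I$ be a uniformly random subset of $\{1,\dots,n\}$. Put*
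$$
Z'=\sup_{\sigma\in\Sigma_{\mathcal P}}\Big(\sum_{i\in I}|\sigma(x_i)-v_i|^2-96\sum_{i\notin I}|\sigma(x_i)-v_i|^2\Big).
$$
*Then $\log Ee^{Z'/16}\le C(n\varepsilon+H(\varepsilon))$.*

## 4 Stochastic Choice Models

### 4.1 Stochastic Preferences

**Proposition 4.1.** *Let $VC(\mathcal P)\le d$, $0<\varepsilon\le1$ and $0<\delta<1$. For every $Q$, the almost-ERM rule satisfies, with probability at least $1-\delta$,*
$$
\operatorname{Reg}(\hat\sigma)\le C\Big(\varepsilon+\frac{H(\varepsilon)+\log(1/\delta)}n\Big).\tag{4.1}
$$
*Consequently $N_d\le N^{\rm all}_d\le C\Psi_d$. In terms of $n$, with probability at least $1-\delta$,*
$$
\operatorname{Reg}(\hat\sigma)\le C\min\Big\{\sqrt{\frac{d\log m}n},\ m^{\frac d{2d+1}}\Big(\frac dn\Big)^{\frac{d+1}{2d+1}}\Big\}+C\,\frac{\log(1/\delta)}n.\tag{4.2}
$$

*Proof.* Let $\gamma=1/384$. With suprema over $f\in\Sigma_{\mathcal P}-\sigma^*$, define
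$$
W_1=\sup_f\big[(Q-Q_n)L_f-\gamma(Q+Q_n)|f|^2\big],\qquad W_2=\sup_f\big[Q|f|^2-96\,Q_n|f|^2\big].
$$

We first bound $W_1$. Given the data, draw $b_i\sim\sigma^*(x_i)$ independently. Then $L_f(x_i,a_i)$ is the conditional mean of $2f_{b_i}(x_i)-2f_{a_i}(x_i)$.

Introduce an independent copy of the triples $(x_i,a_i,b_i)$ and apply Jensen's inequality. Exchange each triple with its copy according to a random sign $\xi_i$, and separate the two samples by Cauchy–Schwarz. For $\lambda>0$ this yields
$$
Ee^{\lambda nW_1}\le E\exp\Big(2\lambda\sup_f\sum_i\big[2\xi_i\big(f_{b_i}(x_i)-f_{a_i}(x_i)\big)-\gamma|f(x_i)|^2\big]\Big).
$$
Since $|f(x)|^2\ge(f_a(x)^2+f_b(x)^2)/2$, the supremum is at most $2Z_a+2Z_b$. Conditionally on the triples, $Z_a$ and $Z_b$ are variables of the form in Lemma 3.2, with labels $(a_i)$ and $(b_i)$ respectively and offset $\gamma/4$. Taking $\lambda=\gamma/64$ and applying Cauchy–Schwarz again gives
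$$
\log Ee^{\gamma nW_1/64}\le C(n\varepsilon+H(\varepsilon)).
$$

For $W_2$, introduce an independent sample $(x_i')$ and exchange $x_i$ with $x_i'$ for $i\in I$. The resulting supremum is at most the sum of two variables of the form in Lemma 3.3, one for $((x_i),I)$ and one for $((x'_i),I^c)$. Their centres are the values of $\sigma^*$. Jensen's inequality and Cauchy–Schwarz give
$$
\log Ee^{nW_2/32}\le C(n\varepsilon+H(\varepsilon)).
$$

By Markov's inequality, with probability at least $1-\delta$ both $W_1$ and $W_2$ are at most
$$
\rho=C\Big(\varepsilon+\frac{H(\varepsilon)+\log(2/\delta)}n\Big).
$$
On this event, (3.2) gives
$$
QL_{\hat f}\le\frac1n+\rho+\gamma Q|\hat f|^2-\frac12Q_n|\hat f|^2\le\frac1n+2\rho-\frac1{384}Q|\hat f|^2 .
$$
By (3.1), $\operatorname{Reg}(\hat\sigma)\le384(1/n+2\rho)$. This proves (4.1), because $H(\varepsilon)\ge c$.

For $t\ge1$ we have $H(\varepsilon/t)\le tH(\varepsilon)$. Applying (4.1) at a small constant multiple of $\varepsilon$ therefore gives $N_d^{\rm all}\le C\Psi_d$.

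For (4.2), take $\varepsilon$ equal to the minimum displayed there, and use $\log(1+s)\le\min\{2\log m,s\}$. If that minimum exceeds one, the claim holds because regret is at most two. ∎

The Rademacher bound of [PSC] improves as well. The quadratic score of $\sigma^\mu$ is the $\mu\otimes\mu$ average of $2\varphi^{\succsim}_a(x)-\langle\varphi^{\succsim}(x),\varphi^{\succsim'}(x)\rangle$. By Lemma 3.1(b), these bounded functions have empirical $L^2$ covers of radius $C\sqrt r$ and size $(30m^2/r)^{2d}$. Averaging does not increase Rademacher complexity, so Dudley's entropy integral bounds it by $C\sqrt{d\log m/n}$.

**Applications**

1. (Linear Preferences) Linear preferences on $\mathbb R^k$ have VC dimension at most $k+1$ (Basu and Echenique [2020]). The random coefficients model with unrestricted heterogeneity is therefore predictable from $O(k\log m/\varepsilon^2+\log(1/\delta)/\varepsilon)$ observations.

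2. (Euclidean Preferences) With an ideal point $\theta\in\mathbb R^d$, each comparison has the form $\ell(\theta)\ge0$ with $\ell$ affine. Among any $d+1$ such functions, some nontrivial combination $\sum t_i\ell_i$ is constant. The patterns "$\ell_i\ge0$ exactly when $t_i>0$" and "$\ell_i\ge0$ exactly when $t_i<0$" force incompatible signs on this constant. So the VC dimension is at most $d$, and for fixed $d$ and $m$ the error is $O(n^{-(d+1)/(2d+1)})$.

### 4.2 Limits to Predictability

**Proposition 4.2.** *There is an absolute $\varepsilon_0>0$ such that, for $d\ge1$, $m\ge2$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$:*

1. *$N_{d+1}\ge c\Psi_d$. This holds even for estimators that need not take values in the model and are judged only on the probability of alternative $0$.*
2. *$N_d^{\rm all}\ge c\Psi_d$.*

*Proof.* Both parts reduce to Lemma 6.1 of the appendix, a lower bound for estimating an average of nearly orthogonal functions.

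*Parameters.* Let $b$ be the largest power of two with $b\le m-1$, so that $b\ge m/2$. Let $p$ be the power of $1/2$ with
$$
2^{-13}\min(1,s)<p\le2^{-12}\min(1,s).
$$
Then $q=b/p$ is a power of two. Put
$$
\beta=p(1-p),\qquad K=q^d/2,\qquad\alpha=72\varepsilon,\qquad M=\lfloor\beta/(16\alpha)\rfloor .
$$
By (3.3), $\beta\ge2^{-14}\sqrt\varepsilon$, so $M\ge1$ when $\varepsilon_0$ is small. Also $M\le s/\varepsilon=(m/s)^d$ and $q\ge2^{11}m/\min(1,s)$. Hence
$$
K/M\ge\big(2^{10}\max(1,s)\big)^d .
$$
With these parameters, the conclusion of Lemma 6.1 reads $n\ge c\Psi_d$. It remains to embed the estimation problem of that lemma.

*Preferences.* For $\ell\ge0$, let $\Omega_\ell$ be the $(\ell+1)$-dimensional space of affine functions $\mathbb F_q^\ell\to\mathbb F_q$. The finite set $Y$ has one block for each $v\in\mathbb F_q^\ell$. From best to worst, the block lists an outside option $o_v$, products $(v,t)$ for $t\in\mathbb F_q$, and $m$ fillers. Ordering the blocks gives a base ranking of $Y$.

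For $\omega\in\Omega_\ell$, obtain $\succsim_\omega$ by moving $(v,\omega(v))$ to the top of its block, for every $v$. These are strict rankings of a finite set, so they are continuous and all their mixtures are regular.

The order of two alternatives differs from the base ranking exactly when they share a block and the lower one is a product $(v,t)$ with $\omega(v)=t$. Each nonconstant comparison thus tests membership of $\omega$ in an affine hyperplane of $\Omega_\ell$. If $j$ pairs are shattered, their hyperplanes give a chain of affine spaces
$$
\Omega_\ell\supsetneq E_1\supsetneq E_1\cap E_2\supsetneq\dots\supsetneq E_1\cap\dots\cap E_j\ne\emptyset .
$$
The VC dimension is therefore at most $\ell+1$.

For $B\subset\mathbb F_q$ of size $b$, let $x(v,B)$ be the menu with $o_v$ in position $0$, the products $(v,t)$ with $t\in B$ in positions $1,\dots,b$, and fillers from that block elsewhere. Type $\omega$ buys $(v,\omega(v))$ if $\omega(v)\in B$, and otherwise takes $o_v$. Define
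$$
h_\omega(v,B)=\mathbf 1\{\omega(v)\in B\}-p,\qquad h_\nu=\int h_\omega\,d\nu(\omega).
$$

*Part 1.* Take $\ell=d$, fix an additive subgroup $B$ of size $b$, and let $v$ be uniform. Let $\Theta$ be the set of nonconstant affine functions. Each $\omega\in\Theta$ has $\|h_\omega\|^2=\beta$.

For uniform $\omega\in\Omega_d$, the values $\omega(v)$ are uniform and pairwise independent. Hence $E_\omega\langle h_\omega,f\rangle^2=\beta q^{-d}\|f\|^2$ for all $f$. Since $\Theta$ contains at least half of $\Omega_d$, condition (6.1) holds.

Given a distribution $\nu$ on $\Theta$, form a population as follows:

- With probability $1/2$, draw $\omega\sim\nu$ and add an independent uniform constant from $B$.
- With probability $1/4$, take a uniform constant function with value in $B$.
- With probability $1/4$, take a fixed constant function with value outside $B$.

The purchase probability is $1/4+p/2+h_\nu(v)/2\in[1/4,3/4]$. Since $B$ is a subgroup, the product bought is uniform on $B$, given $v$ and a purchase. The choice data can therefore be simulated from the menus and purchase indicators, without knowing $\nu$.

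Estimating the probability of alternative $0$ with squared error $\varepsilon$ estimates $h_\nu$ with squared error $4\varepsilon\le\alpha$. Lemma 6.1 applies.

*Part 2.* Take $\ell=d-1$ and $\Theta=\Omega_{d-1}$, which has $q^d$ elements. Let $v$ be uniform, and let $B$ be an independent uniform $b$-subset of $\mathbb F_q$.

For $t\ne t'$, the indicators of $t\in B$ and $t'\in B$ have covariance $-\beta/(q-1)$. Affine functions with different linear parts agree at a fraction $1/q$ of the points. Thus
$$
\langle h_\omega,h_{\omega'}\rangle=\begin{cases}\beta&\text{if }\omega=\omega',\\-\beta/(q-1)&\text{if }\omega-\omega'\text{ is a nonzero constant},\\0&\text{otherwise.}\end{cases}
$$
This Gram matrix has norm $\beta q/(q-1)\le2\beta$, which gives (6.1).

Let $Q_\nu$ generate a purchase with probability $1/2+h_\nu/4$, with the product uniform on $B$, and alternative $0$ otherwise. Again the data can be simulated from the menus and purchase indicators.

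To compute regret under $Q_\nu$, take any distribution $\mu$ on $\Theta$ and put $\Delta(v,t)=\mu\{\omega(v)=t\}-1/q$. Then $\sum_t\Delta(v,t)=0$ and $h_\mu=\sum_{t\in B}\Delta(v,t)$. Averaging over $B$ gives
$$
E_Bh_\mu=0,\qquad E_Bh_\mu^2=p\,\frac{q-b}{q-1}\sum_t\Delta(v,t)^2,\qquad E_B\sum_{t\in B}\Delta(v,t)^2=p\sum_t\Delta(v,t)^2 .
$$
The function $\sigma^\mu$ assigns $1-p-h_\mu$ to the outside option and $1/q+\Delta(v,t)$ to product $t\in B$. Put $\kappa=(q-1)/(q-b)\in[1,2]$. Up to a term independent of $\mu$, the risk of $\sigma^\mu$ is
$$
(1+\kappa)\|h_\mu\|^2-\tfrac12(1+1/b)\langle h_\mu,h_\nu\rangle .
$$

Let $\lambda=(1+1/b)/(4(1+\kappa))\in[1/12,1/4]$. The uniform distribution on $\Theta$ has $h=0$, so mixing it with $\nu$ attains $h_\mu=\lambda h_\nu$. Hence
$$
\operatorname{Reg}(\sigma^\mu)=(1+\kappa)\|h_\mu-\lambda h_\nu\|^2\ge\tfrac1{72}\|h_\mu/\lambda-h_\nu\|^2 .
$$
A prediction method with regret at most $\varepsilon$ therefore estimates $h_\nu$ with squared error at most $\alpha$. Lemma 6.1 applies. ∎

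**Corollary 4.3.** *For $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$,*
$$
c\Psi_d\le N_d^{\rm all}\le C\Psi_d\quad(d\ge1),\qquad c\Psi_{d-1}\le N_d\le C\Psi_d\quad(d\ge2).
$$
*If $d\ge2$ and $\log(m/\varepsilon)\le d^2$, then $N_d\asymp\Psi_d$. If $d\ge2$ and $\varepsilon\ge m^{-(d-1)/2}$, then*
$$
N_d\asymp\frac{d\log m}{\varepsilon^2}+\frac{\log(1/\delta)}\varepsilon .
$$

*Proof.* Combine Propositions 4.1 and 4.2. Passing from $d-1$ to $d$ multiplies $s$ by $(m/\varepsilon)^{1/(d(d+1))}$, and multiplies $\log(1+s)$ by at most the same factor. If $\varepsilon\ge m^{-(d-1)/2}$, both values of $s$ lie in $[m^{1/4},m]$. ∎

The classes in Proposition 4.2 depend on $m$ and $\varepsilon$. The next result concerns two fixed, standard classes. In both parts $X$ consists of all menus of $m$ distinct points of $Y$, the model is correctly specified, and $\delta=1/8$.

**Proposition 4.4.**

1. *For linear preferences on the unit ball of $\mathbb R^k$, with $k\ge5$, $m\ge3$ and $\varepsilon\le1/512$, every estimator needs at least $ck\log m/\varepsilon$ observations. At each fixed such $\varepsilon$, the sample complexity is therefore of order $k\log m$.*
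2. *For Euclidean preferences on a ball in $\mathbb R^d$, with $d$ and $m$ fixed, the sample complexity is of order $\varepsilon^{-(2d+1)/(d+1)}$ as $\varepsilon\to0$.*

*Proof.* The upper bounds follow from Proposition 4.1. The lower bounds are proved in Section 6.3. ∎

## 5 Conclusion

Maximising the empirical quadratic score is an optimal way to fit a stochastic preference model, in the worst case over data distributions and preference classes of a given VC dimension. Large menus cost at most a logarithmic factor, and random coefficients models do incur this cost. For correctly specified models, the exact joint rate remains open when $d$ is small and $\varepsilon$ is very small. Our lower bounds also leave open the role of menu size in correctly specified models with $d=1$.

## References

A. Aouad and A. Désir. Representing random utility choice models with neural networks. arXiv:2207.12877, 2022.

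K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. *London Math. Soc. Lecture Note Ser.* 158, 25–32, 1990.

[PSC] P. Basu. *Prediction and Stochastic Choice.* Manuscript.

P. Basu and F. Echenique. On the falsifiability and learnability of decision theories. *Theoretical Economics* 15, 1279–1305, 2020.

J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57, 137–224, 1987.

O. Bousquet, V. Koltchinskii and D. Panchenko. Some local measures of complexity of convex hulls and generalization bounds. *COLT*, 2002.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 217–232, 1995.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

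G. Lecué. Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli* 19, 2153–2166, 2013.

Y. Lei, Ü. Dogan, D.-X. Zhou and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Trans. Inform. Theory* 65, 2019.

T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

S. Mendelson. Improving the sample complexity using global data. *IEEE Trans. Inform. Theory* 48, 2002.

H. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* 26, 1651–1686, 1998.

A. Shamir. How to share a secret. *Comm. ACM* 22, 612–613, 1979.

J. Siegel and J. Xu. Sharp lower bounds on the approximation rate of shallow neural networks. arXiv:2106.14997, 2021.

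D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190, 83–91, 2012.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

## 6 Appendix

### 6.1 Technical

In this subsection one observes $n$ independent pairs $(x,y)$, with $x\sim\pi$ and $y\in\{0,1\}$. Estimators may be randomised. We use standard testing inequalities (see Tsybakov [2009], Chapter 2) and the bound
$$
KL(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le\frac{(u-v)^2}{v(1-v)}.
$$

**Lemma 6.1.** *Let $(h_\theta)_{\theta\in\Theta}$ be finitely many real functions with $\|h_\theta\|^2=\beta$ and*
$$
\frac1{|\Theta|}\sum_\theta\langle h_\theta,f\rangle^2\le\frac\beta K\|f\|^2\quad\text{for all }f\in L^2(\pi).\tag{6.1}
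$$
*For $h$ in their convex hull, let $P(y=1\mid x)=p_0+th(x)\in[1/4,3/4]$, where $p_0$ and $0<t\le1$ are fixed. Suppose $M=\lfloor\beta/(16\alpha)\rfloor\ge1$, $K\ge2^{10}M$ and $\delta\le1/8$. If an estimator has $\|\hat h-h\|^2\le\alpha$ with probability at least $1-\delta$ for every such $h$, then*
$$
n\ge c\Big(\frac\beta{\alpha^2}\log\frac KM+\frac{\log(1/\delta)}\alpha\Big).
$$

*Proof.* We use the following case of Spielman and Srivastava [2012, Theorem 2]. If all columns of a square matrix $T$ have squared norm $\beta$, then some $\lfloor\|T\|_F^2/(4\|T\|_{\rm op}^2)\rfloor$ columns have a Gram matrix with least eigenvalue at least $\beta/4$.

Apply this to the square root of the Gram matrix of $(h_\theta)$. By (6.1), we obtain $\lfloor K/4\rfloor$ functions that satisfy
$$
\Big\|\sum u_\theta h_\theta\Big\|^2\ge\frac\beta4\sum u_\theta^2\tag{6.2}
$$
for all coefficients $u_\theta$.

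Form $M$ disjoint groups of $L=\lfloor K/(4M)\rfloor$ of these functions. Let $J\in\{1,\dots,L\}^M$ be uniform, and let $h_J$ be the average of the functions it selects. By (6.2),
$$
\|h_J-h_{J'}\|^2\ge\frac{\beta\,d_H(J,J')}{2M^2},
$$
where $d_H$ is Hamming distance. Let $h_{\hat J}$ be nearest to $\hat h$. When the estimator succeeds, $\|h_{\hat J}-h_J\|^2\le4\alpha\le\beta/(4M)$, so $d_H(\hat J,J)\le M/2$.

A Hamming ball of that radius has probability at most $(4/L)^{M/2}\le(K/M)^{-M/4}$. Independence of the coordinates of $J$ gives $E\|h_J-Eh_J\|^2\le\beta/M$. Comparing with the data law for $Eh_J$ shows that the mutual information between $J$ and the data is at most $6n\beta/M$. Fano's inequality gives
$$
\frac78\cdot\frac M4\log\frac KM\le\frac{6n\beta}M+\log2 .
$$
Since $\log2\le(M/10)\log(K/M)$ and $M\ge\beta/(32\alpha)$, we get $n\ge c\beta\alpha^{-2}\log(K/M)$.

Finally, two of the selected functions are at squared distance at least $\beta/2\ge8\alpha$. The segment joining them contains two points at squared distance $5\alpha$. The estimator distinguishes these points with both error probabilities at most $\delta$, while their data laws have divergence at most $30n\alpha$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-30n\alpha}$. Hence $n\ge c\log(1/\delta)/\alpha$. ∎

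**Lemma 6.2.** *For $z\in\{0,1\}^D$, let $P(y=1\mid x)=\rho_z(x)\in[\gamma,1-\gamma]$. Suppose that*
$$
a\,d_H(z,z')\le\|\rho_z-\rho_{z'}\|^2\le a'\,d_H(z,z')
$$
*with $a>0$. An estimator of $\rho_z$ that has squared error at most $aD/32$ with probability at least $7/8$, for every $z$, needs $n\ge\gamma/(4a')$.*

*Proof.* Rounding to the nearest $\rho_{\hat z}$ gives $d_H(\hat z,z)\le D/8$ with probability at least $7/8$. So $E\,d_H(\hat z,z)\le D/4$ for every $z$.

By Assouad's lemma, some neighbouring $z,z'$ have data laws at total variation distance at least $1/2$. Their divergence is at least $1/2$ by Pinsker's inequality, and it is at most $2na'/\gamma$. ∎

### 6.2 Proofs from Section 3

*Proof of Lemma 3.2.* Put $r_0=\min(1,30s)$ and $\tau=\max(1,30s)$. By (3.3), $r_0\ge\varepsilon$. Choose $M=2^J$ with $r_0/\varepsilon\le M<2r_0/\varepsilon$.

For $0\le j\le J$, set $r_j=4^{-j}r_0$ and $M_j=2^{-j}M$. Let $G_j\subset G$ be a cover from Lemma 3.1(a) with $r=r_j$. By (3.3),
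$$
|G_j|\le(s/\varepsilon)\,\tau^d4^{jd}\le M\tau^{d+1}4^{jd}.
$$
We may assume $|G_0|\le M$. Indeed, a single point suffices if $r_0=1$, and otherwise $\tau=1$.

Every $f\in F$ equals $Eg-v$ for a random element $g$ of $G$. Let $g_J\in G_J$ be nearest to $g$, and recursively let $g_{j-1}\in G_{j-1}$ be nearest to $g_j$, with fixed tie-breaking. The increment $g_j-g_{j-1}$ has squared norm at most $nr_{j-1}$. It lies in a fixed set of at most $|G_j|$ vectors.

Write $\Phi(f)=\langle\xi,f\rangle-\gamma|f|^2$ and $f'=Eg_J-v$. Both $f$ and $f'$ lie in $[-1,1]^n$, and their $\ell^1$ distance is at most $nr_J\le n\varepsilon$. Thus $\Phi(f)\le\Phi(f')+3n\varepsilon$.

Independently for each $j\ge1$, let $D_j$ be the average of $M_j$ independent copies of $g_j-g_{j-1}$. Put $\tilde f=Eg_0-v+\sum_{j=1}^JD_j$. Then $E\tilde f=f'$ and
$$
E|\tilde f-f'|^2\le\sum_{j=1}^J\frac{nr_{j-1}}{M_j}\le\frac{4nr_0}M\le4n\varepsilon .
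$$
For each fixed $\xi$, it follows that $\Phi(f')\le E\Phi(\tilde f)+4n\varepsilon$.

The vector $\tilde f$ lies in $U+S$, where $S=\operatorname{span}(G_0\cup\{v\})$ and $U$ is a finite set independent of $f$. Counting multisets of increments gives
$$
\log|U|\le\sum_{j=1}^JM_j\log\Big(e+\frac{e|G_j|}{M_j}\Big)\le M\sum_{j\ge1}2^{-j}\log\big(2e\,\tau^{d+1}8^{jd}\big)\le CMd(1+\log\tau).
$$
Since $r_0(1+\log\tau)\le C\log(1+s)$, we have $\log|U|+\dim S\le CH(\varepsilon)$.

Let $\Pi$ be the orthogonal projection onto $S$. Maximising $\Phi$ over the component in $S$ yields
$$
Z\le7n\varepsilon+Z_1+\frac{|\Pi\xi|^2}{4\gamma},\qquad Z_1=\max_{u\in U}\Phi(u-\Pi u).
$$
The inequality $Ee^{\langle\xi,u\rangle}\le e^{|u|^2/2}$ gives $Ee^{\gamma Z_1}\le|U|$. With $\zeta$ an independent standard Gaussian vector, it also gives
$$
Ee^{|\Pi\xi|^2/4}=Ee^{\langle\xi,\Pi\zeta\rangle/\sqrt2}\le Ee^{|\Pi\zeta|^2/4}=2^{(\dim S)/2}.
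$$
Cauchy–Schwarz completes the proof. ∎

*Proof of Lemma 3.3.* Let $t_j=2^{-j}$ for $0\le j\le J$, where $J$ is least with $t_J^2\le\varepsilon$. Put
$$
M_j=\lceil36\,t_j^{-2}\log(e/\varepsilon)\rceil\le C\varepsilon^{-2}.
$$
Let $\mathcal P_j$ be the cover from Lemma 3.1(b) with $r=\varepsilon/M_j$. Let $\mathcal S_j$ consist of the empty set and all sets $\{i:|g(x_i)-v_i|>2t_j/3\}$, where $g$ is an average of $M_j$ functions $\varphi^{\succsim}$ with $\succsim\in\mathcal P_j$. Then
$$
\log|\mathcal S_j|\le C\,t_j^{-2}\,d\log(m/\varepsilon)\log(e/\varepsilon).\tag{6.3}
$$
Define $T_j=\max_{S\in\mathcal S_j}(|S\cap I|-2|S\setminus I|)$. Since $e^{1/3}+e^{-2/3}<2$, we have $Ee^{T_j/3}\le|\mathcal S_j|$.

Fix $\sigma=\sigma^\mu$ and write $w_i=|\sigma(x_i)-v_i|$. Let $g$ average $\varphi^{\succsim}$ over $M_j$ independent draws from $\mu$. At each menu, $E|g-\sigma|\le M_j^{-1/2}\le t_j/6$. Changing one draw changes $|g-\sigma|$ by at most $\sqrt2/M_j$. The bounded differences inequality gives
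$$
P\big(|g(x_i)-\sigma(x_i)|>t_j/3\big)\le e^{-M_jt_j^2/36}\le\varepsilon .
$$

Some realisation of $g$ thus has error above $t_j/3$ at no more than $n\varepsilon$ indices. Replacing its preferences by their representatives in $\mathcal P_j$ affects at most $n\varepsilon$ further indices. Hence there is $S\in\mathcal S_j$ such that, outside at most $2n\varepsilon$ indices,
$$
w_i>t_j\ \Longrightarrow\ i\in S\ \Longrightarrow\ w_i>t_j/3 .
$$
Consequently, for every $I$,
$$
\#\{i\in I:w_i>t_j\}\le T_j+2\,\#\{i\notin I:w_i>t_j/3\}+6n\varepsilon .\tag{6.4}
$$

For $0\le w\le2$ we have
$$
w^2\le\varepsilon+4\sum_jt_j^2\,\mathbf 1\{w>t_j\},\qquad\sum_jt_j^2\,\mathbf 1\{w>t_j/3\}\le12w^2 .
$$
Multiplying (6.4) by $4t_j^2$ and summing over $j$ gives $Z'\le33n\varepsilon+4\sum_jt_j^2T_j$.

The weights $3t_j^2/4$ sum to at most one. Hölder's inequality and (6.3) therefore yield
$$
\log Ee^{Z'/16}\le3n\varepsilon+\sum_j\tfrac34t_j^2\log|\mathcal S_j|\le3n\varepsilon+Cd\log m\,\log^3(e/\varepsilon).
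$$
The last term is at most $CH(\varepsilon)$, by (3.3) and the bound $\log^3(e/\varepsilon)\le C/\sqrt\varepsilon$. ∎

### 6.3 Proofs from Section 4

*Proof of Proposition 4.4, part 1.* First let $k=5$, and put $T=\lfloor\log_2(m-1)\rfloor$. For a binary string $u$, write $t(u)=\sum_ju_j4^{-j}$. Suppose $u$ has length $T$ and $w$ has length $i\le T$. Then $4^i|t(u)-t(w)|$ is at most $1/3$ if $w$ is a prefix of $u$, and at least $2/3$ otherwise.

A consumer is a pair $(u,u')$ of strings of length $T$, with coefficient vector
$$
\big(1,\ t(u),\ t(u)^2,\ t(u'),\ t(u')^2\big).
$$
For $1\le i\le T$, put $i'=T+1-i$. Menu $i$ has the zero vector as its outside option. For each pair of strings $w,w'$ of lengths $i,i'$ whose last digits differ, it offers a product with utility
$$
\tfrac13-16^i\big(t(u)-t(w)\big)^2-16^{i'}\big(t(u')-t(w')\big)^2 .
$$
This expression is linear in the coefficient vector. It is positive if $w,w'$ are prefixes of $u,u'$, and negative otherwise. There are $2^T\le m-1$ such products. Fill any remaining positions with alternatives of utilities $-1,-2,\dots$.

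Let the pairs $(u_j,u'_{T+1-j})$ be independent across $j$. In pair $j$, the first bit is uniform, and the second is obtained by flipping it independently with probability $\rho_j$. A purchase from menu $i$ then has probability $\rho_i$.

The product bought records both bits of pair $i$ and exactly one bit of every other pair. Given a purchase, it is therefore uniform on the $2^T$ products, whatever the values of $\rho_j$. The data reduce to menus and purchase indicators.

For general $k$, use $\lfloor k/5\rfloor$ independent copies on disjoint blocks of coordinates. This gives $D=\lfloor k/5\rfloor T\ge ck\log m$ menus with freely chosen purchase probabilities. Let $\pi$ be uniform on these menus.

Rescale the alternatives into the unit ball. Add to the coefficient vector a sufficiently small bounded noise with a density. The population is then regular on all menus, and choices on the $D$ designated menus are unchanged.

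Finally, take $\rho_j=1/2+z_j\sqrt{32\varepsilon}$ for $z\in\{0,1\}^D$. Lemma 6.2, with $a=a'=32\varepsilon/D$ and $\gamma=1/4$, gives $n\ge D/(512\varepsilon)$. ∎

*Proof of Proposition 4.4, part 2.* In this proof, constants may depend on $d$. By translation and scaling, let $Y$ be the ball of radius $8$ about the origin.

Draw $w$ uniformly from the unit sphere and $t$ independently and uniformly from $[-1,1]$. Set $x_0=(t-1)w$ and $x_1=(t+1)w$, and fill the menu with fixed distinct points of norm at least $7$. Apart from ties, an ideal point with $|\theta|\le2$ chooses $x_1$ if $\langle w,\theta\rangle>t$, and $x_0$ otherwise.

For smooth $g$ with zero integral and support in the unit ball, define
$$
Rg(w,t)=\int_{\langle w,\theta\rangle>t}g(\theta)\,d\theta,\qquad I_g(r)=\int|\hat g(\zeta)|^2|\zeta|^{2r}d\zeta .
$$
The function $Rg(w,\cdot)$ is supported in $[-1,1]$, and its Fourier transform at $u$ has modulus $|\hat g(uw)|/|u|$. Plancherel's theorem and polar coordinates give $\|Rg\|^2\asymp I_g(-(d+1)/2)$.

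Fix a nonzero smooth $\chi$ supported in the open unit ball, and let $\psi=\Delta^d\chi$, where $\Delta$ is the Laplacian. For large $L$, choose $D\asymp L^d$ disjoint balls of radius $1/L$ inside the unit ball, with centres $\theta_j$. For $z\in\mathbb R^D$, put
$$
g_z(\theta)=\sum_jz_j\,\psi(L(\theta-\theta_j)).
$$
Disjointness of the supports gives $I_{g_z}(r)\asymp L^{2r-d}|z|^2$ for $r=-2d,0,2d$. Hölder's inequality extends the upper bound to all $|r|\le2d$. The inequality $I_g(0)^2\le I_g(r)I_g(-r)$ then extends the lower bound. Hence
$$
\|Rg_z\|^2\asymp L^{-2d-1}|z|^2 .
$$

Scale $\chi$ so that $|\psi|$ is at most half the uniform density on the unit ball. For $z\in\{0,1\}^D$, let the ideal point have density equal to $g_z$ plus the average of the uniform densities on the balls of radii $1$ and $2$. This population is regular. The component on the larger ball keeps the probability of choosing $x_1$ bounded away from $0$ and $1$.

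Lemma 6.2 applies with $a\asymp a'\asymp L^{-2d-1}$ and $aD\asymp L^{-d-1}$. Take $L$ to be a sufficiently small constant multiple of $\varepsilon^{-1/(d+1)}$, so that $\varepsilon\le aD/32$. Then $n$ is at least a constant multiple of $L^{2d+1}\asymp\varepsilon^{-(2d+1)/(d+1)}$. ∎
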